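# The Information Distance between Unaligned Networks: Sharp Thresholds and Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for clustering and testing networks without vertex correspondence rely on a distance between the underlying graphons, usually the $L_2$-distance. We determine the distance that actually governs these problems. For smooth graphons with increasing degrees, it is an unbalanced Gromov–Wasserstein divergence whose mass penalty has relative weight of order $1/n$. Two $n$-vertex random graph models can be told apart if and only if this divergence tends to infinity, and over wide ranges it equals their Bhattacharyya distance to leading order. The critical $L_2$-separation is $n^{-1}$, $n^{-3/4}$ or $n^{-1/2}$ for three basic kinds of perturbation. For fixed analytic graphons with monotone diagonals, the optimal error is $e^{-\Theta(n^2)}$, $e^{-\Theta(n)}$, or $n^{-n/(2r)+o(n)}$ for an integer order of contact $r$. We derive the optimal misclustering exponent for unknown graphons, and a two-sample test that detects differences far below $n^{-1/2}$.

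## 1 Introduction

In many applications, each observation is an entire network and the vertices of different networks are unrelated. Sabanayagam et al. (2022) model such data as samples from graphons with strictly monotone degrees. They estimate the $L_2$-distance between graphons by sorting and smoothing (Chan & Airoldi, 2014), and obtain consistent clustering and testing of a few $n$-vertex graphs at separations much larger than $\sqrt{\log n/n}$. They leave the optimal clustering rates open.

Behind this lies a more basic question: how much evidence does one unaligned graph provide for one graphon against another? In other clustering problems, the answer is an explicit divergence that gives both the consistency threshold and the error exponent (Zhang & Zhou, 2016). Here the likelihood is an integral over $n$ continuous latent positions, and to our knowledge no such formula was available.

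Parts of the picture are known. In a block model with finitely many identifiable blocks, the labels can be recovered exactly, so connection probabilities are estimable at rate $1/n$ and block proportions at rate $n^{-1/2}$ (Bickel et al., 2013). Continuous positions cannot be recovered, and reparametrisations of size $n^{-1/2}$ are a known obstruction (Janssen & Smith, 2020). Dan (2026) finds the optimal number of unaligned graphs for an Erdős–Rényi null. For non-constant nulls, that work guarantees detection at scale $n^{-1/2}$ from one graph and proves no matching lower bound. Large deviation principles in the cut metric hold at speed $n$ for all graphons and at speed $n^2$ for step graphons (Chatterjee & Varadhan, 2011; Borgs et al., 2020; Grebík & Pikhurko, 2023). They concern fixed graphons, and their rate functions take only the values $0$ and $\infty$ at intermediate speeds. Finally, Gromov–Wasserstein distances have been used to learn graphons (Xu et al., 2021), and unbalanced versions were introduced by Séjourné et al. (2021), with a mass penalty left to the user.

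**Contribution and organisation.**

**1)** In Section 2, we identify the information distance between two unaligned graph models with an unbalanced Gromov–Wasserstein divergence. This gives a necessary and sufficient condition for distinguishability, for every sequence of pairs in a nonparametric class.

**2)** In the same section, we evaluate the divergence for nearby graphons and for fixed analytic graphons. The latter case exhibits an error exponent of order $n\log n$ with an explicit constant.

**3)** In Section 3, we determine the optimal misclustering exponent, and attain it without knowing the graphons.

**4)** In Section 4, we give a two-sample test that detects differences of shape between $\alpha$-smooth graphons at separation $n^{-\alpha/(\alpha+1)}$.

Section 5 states what remains open. Complete proofs are in the Appendix.

## 2 Graph Distance based on Unbalanced Transport

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. Let $P_w$ be the law of the graph obtained by drawing independent uniform positions $\xi_1,\dots,\xi_n$ and joining each pair $i<j$ independently with probability $w(\xi_i,\xi_j)$. The positions are not observed. Writing $P_s=P_{w_s}$, define

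$$H=-\log\sum_G\sqrt{P_1(G)P_2(G)},\qquad E=-\log\sum_G\min\{P_1(G),P_2(G)\}.$$

Thus $H$ is the Bhattacharyya distance, and $e^{-E}$ is the least possible sum of the two errors in testing $w_1$ against $w_2$. Le Cam's inequalities give $H\le E\le 2H+\log2$.

**Assumption 1 (Smoothness).** $\|w\|_{C^3}\le L$ and $b\le w\le1-b$, where $b>0$.

**Assumption 2 (Increasing degrees).** The function $g(x)=\int_0^1w(x,y)\,dy$ satisfies $g'\ge\lambda>0$.

Let $\mathcal W$ be the class of such graphons. Assumption 2 is the degree condition of Sabanayagam et al. (2022). Assumption 1 is stronger than their Lipschitz condition.

**Notation.** Graphons may depend on $n$ unless they are called fixed. Constants $c,C>0$ depend only on $L,b,\lambda$ and on any subscripts. We write $\partial$ for the derivative in the first argument, and $w\circ\phi$ for $w(\phi(x),\phi(y))$.

**Proposed graph distance.** Let $\beta(p,q)=-\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$. For a probability measure $\pi$ on $[0,1]^2$ with marginals $\pi_1,\pi_2$, put

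$$\mathcal J(\pi)=\binom n2\iint\beta\big(w_1(x,x'),w_2(y,y')\big)\,d\pi(x,y)\,d\pi(x',y')+\frac n2\mathrm{KL}(\pi_1)+\frac n2\mathrm{KL}(\pi_2),$$

where KL is relative entropy with respect to the uniform law. The proposed distance is

$$U=U(w_1,w_2)=\inf_\pi\mathcal J(\pi).$$

**Theorem 1 (Information distance).** *Let $w_1,w_2\in\mathcal W$.*

*(a) $c\min\{U,n\}-C\le H\le U$.*

*(b) $H=(1+o(1))U$ if $\sqrt n\ll U\ll n$, and also if $U\gg n\log n$.*

*(c) If $U\to\infty$, some test between $P_1$ and $P_2$ has vanishing errors. If $U=O(1)$, the two laws are mutually contiguous.*

*Proof sketch.* Revealing the positions, in any alignment of the two latent spaces, can only add information. We show that it adds almost none in a suitable alignment, chosen so that the log-likelihood ratio is nearly stationary in all $n$ positions. This is Neyman's (1959) orthogonality idea. A rigidity lemma makes the log-likelihood strongly concave near the true positions, and the Prékopa–Leindler inequality then reverses the data processing inequality. See Appendices A.2–A.4. □

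### 2.1 Nearby graphons

Extend $w_1,w_2$ symmetrically to a slightly larger square, with bounded $C^3$ norms, and suppose that they are close in $C^2$ there. Let $\theta_s=\operatorname{logit}w_s$ and $V=w_1(1-w_1)$. By Lemma 5, there is a unique map $\phi$ near the identity for which $h=\theta_2\circ\phi-\theta_1$ satisfies

$$\int_0^1h(x,y)\,\partial w_1(x,y)\,dy=0\quad\text{for all }x. \tag{1}$$

Let $O=[0,1]\cap\phi^{-1}[0,1]$, and let $\delta=(1-|O|)+(1-|\phi(O)|)$ be the unmatched mass. Define

$$S=n^2\iint_{[0,1]^2}Vh^2,\qquad R=n\int_0^1(\phi'-1)^2,\qquad B=\min\{n\delta,\;n^{3/2}\delta^2\}.$$

These measure differences in the shape of the kernel, in the frequencies of vertex types, and in the range of types. Put $D=S/16+R/8+B/2$.

**Theorem 2 (Local expansion).** *Let $w_1,w_2\in\mathcal W$ have extensions with $\|w_1-w_2\|_{C^2}\to0$, and suppose $\min\{H,D\}\le n^{3/5}$. Then $1+H\asymp1+U\asymp1+D$, and each of $H$ and $U$ equals*

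$$(1+o(1))D+O\big(1+\min\{B,\sqrt n\}\big).$$

*If moreover $D\to\infty$ and $B=o(D)$, then $E\sim H\sim U\sim D$.*

The proof is in Appendix A.3. For fixed $w_1=w$ and $t\to0$, the theorem gives three different scales. In each row, the models are distinguishable exactly when $t$ is of larger order than the critical scale.

| Alternative $w_2$ | Dominant term near the threshold | Critical $t$ |
|---|---|---|
| $w+t\Delta$, with $\Delta\in C^3$ symmetric and $\mathcal I(\Delta)>0$ | $S\sim n^2t^2\,\mathcal I(\Delta)$ | $n^{-1}$ |
| $w\circ\psi$, with $\psi(x)=(1-t)x$ | $B\asymp n^{3/2}t^2$ | $n^{-3/4}$ |
| $w\circ\psi$, with $\psi(x)=x+tx(1-x)$ | $R\asymp nt^2$ | $n^{-1/2}$ |

Here

$$\mathcal I(\Delta)=\min_{v\in L_2}\iint\frac{\big(\Delta(x,y)-\partial w(x,y)v(x)-\partial w(y,x)v(y)\big)^2}{w(1-w)},$$

which vanishes only for infinitesimal reparametrisations. In the first row, $\phi=\mathrm{id}+O(t)$, and (1) says that $h$ is the residual of this least squares problem, up to scaling and an $O(t^2)$ error. In the other rows, $\phi=\psi^{-1}$ and $h=0$. Thus a typical difference is visible at a separation $\sqrt n$ times smaller than the $L_2$ theory suggests.

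### 2.2 Fixed graphons

The next result does not use Assumption 2. Let $w_1,w_2$ be fixed, analytic near $[0,1]^2$, valued in $(0,1)$, and not weakly isomorphic. Suppose each map $x\mapsto w_s(x,x)$ has non-vanishing derivative, and let $J_s$ be its range. Define $F_s$ on $J_s^2$ by

$$F_s\big(w_s(x,x),w_s(y,y)\big)=w_s(x,y).$$

Put $J=J_1\cap J_2$, and exclude the borderline case where $J$ is one point.

**Theorem 3 (Three speeds).** *We have $H\sim U$, and exactly one of the following holds.*

*(i) $J$ is empty, and $E\asymp n^2$.*

*(ii) $J$ is non-empty, $F_1=F_2$ on $J^2$, and $E\asymp n$.*

*(iii) The largest order of vanishing of $F_1-F_2$ at a point $(p,p)$, $p\in J$, is an integer $r\ge2$, and*

$$E\sim H\sim\frac{n\log n}{2r}.$$

*Proof sketch.* In case (iii), errors arise when all vertices fall in an interval of length $n^{-1/(2r)}$ where the kernels nearly agree. A counting argument in Appendix A.5 shows that there is no cheaper way to confuse the models. □

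For example, $(1+x+y)/4$ and $(1+x)(1+y)/5$ have $F_1-F_2=(\sqrt p-\sqrt{p'})^2/2$. The optimal error is therefore $n^{-n/4+o(n)}$.

## 3 Graph Clustering

Fix $K\ge2$ and let $w_1,\dots,w_K\in\mathcal W$ be unknown. We observe $m$ independent $n$-vertex graphs, each drawn from a uniformly chosen one of these graphons. The risk of a procedure is the expected fraction of misclustered graphs, after the best relabelling of clusters. Let $E_*$ and $U_*$ be the minima of $E(w_k,w_l)$ and $U(w_k,w_l)$ over $k\ne l$.

**Strategy for clustering.** We combine sieve maximum likelihood (Wong & Shen, 1995) with a refinement step in the spirit of Gao et al. (2017). Let $\mathcal N\subset\mathcal W$ be a smallest $1/n$-net in the supremum norm.

1. Split the sample into halves. On each half, choose centres $v_1,\dots,v_K\in\mathcal N$ maximising $\prod_i\max_kP_{v_k}(G_i)$.
2. Assign each graph to its most likely centre among those fitted on the other half.
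3. Identify each centre of the first half with the centre of the second half nearest to it in $U$.

**Theorem 4 (Optimal clustering error).** *Let $m\ge n^{2/3}$. For large $n$, every procedure has risk at least $c_Ke^{-E_*}$, even if it knows the graphons. If $U_*\to\infty$, the procedure above has risk at most*

$$e^{-(1-o(1))E_*}+e^{-c_Km}.$$

*Hence consistent clustering is possible if and only if $U_*\to\infty$, and the optimal risk is $e^{-(1+o(1))E_*}$ whenever $1\ll E_*\ll m$.*

*Proof sketch.* The fitted centres are at bounded information distance from the truth. By the proof of Theorem 2, the corresponding likelihood ratios have bounded moments of every order, so substitution preserves error exponents. See Appendix A.6. □

Theorems 2 and 3 make the exponent explicit. For the two graphons $w$ and $w+t\Delta$ in the table, with $1\ll nt\ll n^{3/10}$, the optimal risk is $\exp\{-(1+o(1))n^2t^2\mathcal I(\Delta)/16\}$.

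## 4 Graph Two-Sample Testing

Now we observe only two graphs, $G_1\sim P_{w_1}$ and $G_2\sim P_{w_2}$, and test $w_1=w_2$. For $\alpha\ge3$, let $\mathcal W_\alpha$ consist of the members of $\mathcal W$ with Hölder $C^\alpha$ norm at most $L$. Put $\Gamma=n^{2/(\alpha+1)}$. Let $\hat v_s$ maximise $P_v(G_s)$ over a smallest $n^{-\alpha/(\alpha+1)}$-net of $\mathcal W_\alpha$. The test rejects when $U(\hat v_1,\hat v_2)>C_1\Gamma$.

**Theorem 5 (Testing below the $L_2$ scale).** *There are $C_1,C_2,C_3$, depending only on $\alpha,L,b,\lambda$, such that the following holds on $\mathcal W_\alpha$ for large $n$. The Type-I error is at most $4e^{-\Gamma}$. So is the Type-II error whenever $U(w_1,w_2)\ge C_2\Gamma$, and in particular whenever*

$$\inf_\psi\|w_1-w_2\circ\psi\|_{L_2}\ge C_3\,n^{-\alpha/(\alpha+1)},$$

*where $\psi$ ranges over increasing homeomorphisms of $[0,1]$.*

The proof is in Appendix A.6. For pure reparametrisations, the test of Sabanayagam et al. (2022) has the better guarantee. Rejecting when either test rejects retains both guarantees.

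## 5 Conclusion

One transport problem determines when smooth unaligned networks can be distinguished, and in the ranges above it determines their Bhattacharyya distance to leading order.

Several questions are not settled here. For sequences with $n\lesssim U\lesssim n\log n$, outside Theorem 3, we only show $cn\le H\le U$. When $B\lesssim\sqrt n$ is comparable to $D$, we determine $H$ only up to constants. Our procedures search over nets and do not run in polynomial time, and we do not claim that Theorem 5 is rate-optimal. Sparse graphs and non-monotone degrees also call for further work.

## A Proofs of theoretical results

Throughout, $n$ is large. Besides the Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use five standard facts.

- **(F1)** *Prékopa–Leindler* (see Ledoux, 2001). If non-negative measurable functions on $\mathbb R^n$ satisfy $f(\frac{x+y}2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$, then $\int f\ge(\int f_1\int f_2)^{1/2}$.
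- **(F2)** (Ledoux, 2001.) Under a density proportional to $e^\ell$ on a convex set, with $\nabla^2\ell\preceq-a\,\mathrm{Id}$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-at^2/2}$.
- **(F3)** (Hoeffding, 1963.) For i.i.d. $z_i$ and symmetric $f$, we have $\mathbb E\exp\sum_{i<j\le l}f(z_i,z_j)\le(\mathbb Ee^{l'f(z_1,z_2)})^{\lfloor l/2\rfloor}$, where $l'=\binom l2/\lfloor l/2\rfloor\in[l-1,l]$.
- **(F4)** (Kolmogorov & Tikhomirov, 1959.) A bounded subset of $C^\alpha$ on a $d$-dimensional cube has a $t$-net in the supremum norm of log-cardinality $O(t^{-d/\alpha})$.
- **(F5)** *Interpolation* (Nirenberg, 1959). On an interval, $\|f\|_\infty^2\le C\|f\|_2\|f\|_{W^{1,2}}$. On a square, $\|f\|_{W^{1,2}}^2\le C\|f\|_2\|f\|_{C^2}$, $\|f\|_\infty^3\le C\|f\|_2^2\|f\|_{C^2}$ and $\|f\|_{C^2}^3\le C\|f\|_\infty\|f\|_{C^3}^2$.

### A.1 General bounds

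Given $\pi$ with $\mathcal J(\pi)<\infty$, draw $(x_i,y_i)$ independently from $\pi$. Then draw edges with probabilities $q_{ij}$, whose logits are the averages of $\theta_1(x_i,x_j)$ and $\theta_2(y_i,y_j)$. Call the joint law $Q$. Let $\mathcal L_1$ be $\sum_i\log\frac{d\pi_1}{dx}(x_i)$ plus the log-likelihood ratio of the edges under $(q_{ij})$ against $(w_1(x_i,x_j))$. Define $\mathcal L_2$ in the same way.

**Lemma 1 (Change of measure).** *$H\le\mathcal J(\pi)$ and $E\le\mathcal J(\pi)+\frac12\mathbb E_Q|\mathcal L_1-\mathcal L_2|$.*

*Proof.* For each graph $G$, we have $P_s(G)\ge\mathbb E_Q[e^{-\mathcal L_s};G]$. Hence $e^{-H}\ge\mathbb E_Qe^{-(\mathcal L_1+\mathcal L_2)/2}$ by Cauchy–Schwarz, and $e^{-E}\ge\mathbb E_Qe^{-\max\{\mathcal L_1,\mathcal L_2\}}$. Apply Jensen's inequality and $\mathbb E_Q(\mathcal L_1+\mathcal L_2)/2=\mathcal J(\pi)$. □

Divide $[0,1]$ into $k=\lceil\sqrt n\rceil$ equal bins. For vectors $x,y$ of $n$ bin midpoints, let $P_1^x,P_2^y$ be the graph laws conditional on these bins. Put $X(x,y)=\sum_{i<j}\beta(w_1(x_i,x_j),w_2(y_i,y_j))$. Let $\pi^{xy}$ be the average over $i$ of the uniform laws on the grid squares centred at $(x_i,y_i)$.

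**Lemma 2 (Discretisation).** *For Lipschitz graphons bounded away from $0$ and $1$, with $X=X(x,y)$,*

$$\sum_G\sqrt{P_1^xP_2^y}\le e^{-X+C\sqrt{nX}},\qquad\binom n2\iint\beta\,d\pi^{xy}d\pi^{xy}\le X+C\sqrt{nX}+Cn.$$

*Moreover, $e^{-H}\le k^{-n}\sum_{x,y}\sum_G\sqrt{P_1^xP_2^y}$.*

*Proof.* For positive $f$, Cauchy–Schwarz gives $\sum\sqrt{PP'}\le(\mathbb E_Pf\cdot\mathbb E_{P'}f^{-1})^{1/2}$. Take $f$ to be the square root of the likelihood ratio of the two product laws at the midpoints. Conditionally on the positions, an edge with midpoint probabilities $p,q$ contributes a factor $e^{-\beta(p,q)}+O(|p-q|/k)$ to either expectation. Since $\beta(p,q)\asymp(p-q)^2$, the first bound follows.

Moving $p,q$ by $O(1/k)$ changes $\beta$ by $O(|p-q|/k+k^{-2})$, and the terms $i=j$ contribute $O(n)$. This gives the second bound. The last follows from subadditivity of the square root. □

**Lemma 3 (Distant graphons).** *If $w_1,w_2\in\mathcal W$ and $\|w_1-w_2\|_{C^2([0,1]^2)}\ge\epsilon$, then $H\ge c_\epsilon n$.*

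*Proof.* By (F5), there are two disjoint intervals of length $c_\epsilon$ on whose product the ranges of $w_1$ and $w_2$ are at least $c\epsilon^3$ apart. Rank the vertices by degree. Except with probability $e^{-c_\epsilon n}$, every normalised rank is within a quarter of this length of the latent position, by Hoeffding, DKW and Assumption 2.

Take the two vertex sets whose ranks lie in the middle halves of the intervals. A union bound over $4^n$ pairs of sets shows that the edge density between them is close to its conditional mean, except with probability $e^{-c_\epsilon n^2}$. This density identifies the graphon, so $E\ge c_\epsilon n$. □

A linear extension operator bounded on $C^2$ and $C^3$ therefore gives $\|w_1-w_2\|_{C^2}\to0$ on the larger square whenever $H=o(n)$.

### A.2 Revealing the latent positions

The proof structure is as follows.

1. We show that increasing degrees exclude infinitesimal symmetries (Lemma 4).
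2. We construct orthogonal alignments (Lemma 5).
3. We establish local strong concavity of the log-likelihood (Lemma 6).
4. We combine these into a reverse data processing inequality (Lemma 7).

Choose $\eta>0$ so that the extended graphons satisfy Assumptions 1–2, with adjusted constants, on $[-2\eta,1+2\eta]$. Put $I=[-\eta,1+\eta]$. We then fix a small $\rho\le\eta$, then any sufficiently small $\epsilon$, and assume $\|w_1-w_2\|_{C^2}\le\epsilon$ and $n\ge n_0(\epsilon)$. Unsubscripted constants do not depend on $\epsilon$.

Call a probability measure *near-uniform* if its quantile function is within $\rho$ of the identity. Write

$$Tv(x,y)=\partial\theta_1(x,y)v(x)+\partial\theta_1(y,x)v(y).$$

**Lemma 4 (Rigidity).** *For every near-uniform $\mu$, we have $\iint V(Tv)^2d\mu\,d\mu\ge c\int v^2d\mu$, with $c$ independent of $\rho$.*

*Proof.* We first treat Lebesgue measure on $[0,1]$, by the compactness argument familiar from Korn's inequality. Suppose the claim fails. Then there are $w^{(j)}\in\mathcal W$ converging to some $w$ in $C^2$, and unit vectors $v_j$ converging weakly to some $v$, such that

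$$\partial w^{(j)}(x,y)v_j(x)+\partial w^{(j)}(y,x)v_j(y)\to0\quad\text{in }L_2.$$

Integrating over $y$ shows that $v_j$ converges strongly to $v(x)=-g'(x)^{-1}\int\partial w(y,x)v(y)\,dy$. So $v$ is a non-zero $C^1$ function with

$$\partial w(x,y)v(x)+\partial w(y,x)v(y)=0.$$

Thus the flow of $\dot x=v(x)$ preserves $w(x,y)$ as long as both points remain in $[0,1]$. Integrating the identity gives $\int g'v=0$, so $v$ takes both signs.

Suppose some component of $\{v\ne0\}$ has zeros of $v$ at both ends. Two distinct points $x,x'$ in it approach each other in both time directions. Every $y$ stays in $[0,1]$ in at least one time direction, because $v$ has a zero. Hence $w(x,y)=w(x',y)$ for all $y$, contradicting $g'>0$.

Otherwise there are exactly two components, containing $0$ and $1$, and $v$ has opposite signs on them. Reversing time if necessary, the flow points inwards at both ends. All orbits then stay in $[0,1]$, and two points of one component approach each other. This gives the same contradiction.

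For $\mu$ with quantile function $q$, apply the result to $v\circ q$. The error is controlled by $Tv(q(s),q(t))=T(v\circ q)(s,t)+O(\rho)(|v(q(s))|+|v(q(t))|)$. □

An *alignment* is a map $\phi$ on $I$ with $\|\phi-\mathrm{id}\|_{C^2}\le C_0\epsilon$, where $C_0$ is supplied by the next lemma. For any alignment, $h=\theta_2\circ\phi-\theta_1$ satisfies $\|h\|_{C^2(I^2)}\le C\epsilon$.

**Lemma 5 (Orthogonal alignment).** *For every near-uniform $\mu$, there is an alignment with $\int h(x,y)\partial w_1(x,y)\,d\mu(y)=0$ for all $x\in I$. It is the only continuous solution in a fixed uniform neighbourhood of the identity.*

*Proof.* Consider

$$Nv(x)=\int Tv(x,y)\,\partial w_1(x,y)\,d\mu(y)=\iota(x)v(x)+\int\Upsilon(x,y)v(y)\,d\mu(y).$$

Here $\Upsilon$ is a bounded continuous kernel, and $\iota=\int V(\partial\theta_1)^2d\mu\ge c$ on $I$ by Assumption 2. Since $\langle v,Nv\rangle_\mu=\frac12\iint V(Tv)^2d\mu\,d\mu$, Lemma 4 makes $N$ boundedly invertible on $L_2(\mu)$. The formula $v=(Nv-\int\Upsilon v\,d\mu)/\iota$ then makes it boundedly invertible on $C(I)$.

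With $\phi=\mathrm{id}+v$, the required equation reads $Nv+\mathcal R(v)=0$. In the supremum norm, $\mathcal R(0)=O(\epsilon)$ and $\mathcal R$ has Lipschitz constant $O(\epsilon+\|v\|_\infty)$. The contraction principle gives a locally unique solution, with $\|v\|_\infty\le C\epsilon$.

The function $(x,t)\mapsto\int[\theta_2(t,\phi(y))-\theta_1(x,y)]\partial w_1(x,y)\,d\mu(y)$ is $C^2$. It vanishes at $t=\phi(x)$, where its $t$-derivative is $\iota(x)+O(\epsilon)$. So $\phi\in C^2$ by the implicit function theorem. Differentiating the equation once gives $(\iota+O(\epsilon))(\phi'-1)=O(\epsilon)$. Differentiating again gives $(\iota+O(\epsilon))\phi''=O(\epsilon)$. □

Fix any alignment. Put $I_1=[0,1]$, $I_2=\phi^{-1}[0,1]$ and $O=I_1\cap I_2$. For $z\in I^n$, write $f_{ij}=f(z_i,z_j)$. With $A(t)=\log(1+e^t)$, let

$$\ell_1(z)=\sum_{i<j}\big[G_{ij}\theta_{1,ij}-A(\theta_{1,ij})\big],$$

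and define $\ell_2$ with $\theta_1+h$ in place of $\theta_1$. Then

$$P_1(G)=\int_{I_1^n}e^{\ell_1(z)}dz,\qquad P_2(G)=\int_{I_2^n}e^{\ell_2(z)}\prod_i\phi'(z_i)\,dz.$$

The latent vector $Z$ has coordinates $\xi_i$ in model 1 and $\phi^{-1}(\xi_i)$ in model 2.

Let $g_1$ be the degree function of $w_1$, and let $\hat z_i\in[0,1]$ minimise $|g_1(\hat z_i)-\deg(i)/(n-1)|$. Put $\mathcal B_G=\{z:\|z-\hat z\|_\infty\le\rho\}$. Call $G$ *good* if both $\nabla^2\ell_s\preceq-c_1n\,\mathrm{Id}$ on $\mathcal B_G$.

**Lemma 6 (Localisation).** *For a suitable $c_1>0$ and under either model, $G$ is good and $Z\in\mathcal B_G$ with probability at least $1-e^{-cn}$.*

*Proof.* By Hoeffding and DKW, with this probability $Z\in\mathcal B_G$ and the empirical measure of $Z$ is near-uniform. At $Z$, the quadratic form of $\nabla^2\ell_1$ is

$$-\frac12\sum_{i\ne j}V_{ij}(\partial\theta_{1,ij}u_i+\partial\theta_{1,ji}u_j)^2+\sum_{i\ne j}(G_{ij}-w_{1,ij})\big(\partial_1^2\theta_{1,ij}u_i^2+\partial_1\partial_2\theta_{1,ij}u_iu_j\big).$$

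The first term is at most $-(cn-C)\|u\|^2$, by Lemma 4 for the empirical measure.

Given $Z$, the variables $G_{ij}-w_{1,ij}$ are independent with means $O(\epsilon)$. Apply Hoeffding's inequality to each diagonal entry of the second term, and to its off-diagonal part on a net of the unit sphere. With probability $1-e^{-cn}$, the second term is at most $C(\rho+\epsilon)n\|u\|^2$.

Moving within $\mathcal B_G$ changes the absolute row sums of the Hessian by at most $C\rho n$. Replacing $\ell_1$ by $\ell_2$ changes them by at most $C\epsilon n$. The claim follows for small $\rho$ and $\epsilon$. □

Write $\|f\|_z^2=\sum_{i\ne j}f_{ij}^2$, $d_O(t)=\operatorname{dist}(t,O)$ and $\bar I=(I_1+I_2)/2$. Define

$$M_i(z)=\sum_{j\ne i}h_{ij}\,\partial w_{1,ij},\qquad X(z)=\sum_{i<j}\beta\big(w_{1,ij},(w_2\circ\phi)_{ij}\big)=\frac{1+O(\epsilon)}{16}\|\sqrt Vh\|_z^2.$$

The last equality holds because $\beta=\frac12A(\theta_1)+\frac12A(\theta_1+h)-A(\theta_1+h/2)$. For measurable $\mathcal A\subset[0,1]^n$, put $P_1^{\mathcal A}(G)=\int_{\mathcal A}e^{\ell_1}$.

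**Lemma 7 (Reverse data processing).**

$$\sum_G\sqrt{P_1^{\mathcal A}P_2}\le e^{-cn}+C\int_{\bar I^n}e^{-\Phi(z)}\prod_i\sqrt{\phi'(z_i)}\,e^{-cn\,d_O(z_i)^2}\,dz,$$

*where*

$$\Phi(z)=(1-C\epsilon)X(z)-\frac Cn\big(\|M(z)\|^2+\|\partial h\|_z^2\big)+cn\operatorname{dist}(z,\mathcal A)^2.$$

*Proof.* By Lemma 6 and Cauchy–Schwarz, we may restrict to good $G$ and restrict both latent integrals to $\mathcal B_G$, at an additive cost $e^{-cn}$.

Take $x\in\mathcal A\cap\mathcal B_G$ and $y\in I_2^n\cap\mathcal B_G$. Put $z=(x+y)/2$, $u=(y-x)/2$ and $\Lambda=\ell_2-\ell_1$. Strong concavity gives

$$\ell_1(x)+\ell_2(y)\le\ell_1(z)+\ell_2(z)+\nabla\Lambda(z)\cdot u-c_1n\|u\|^2.$$

Also $\sum_i\log\phi'(y_i)\le\sum_i\log\phi'(z_i)+C\sqrt n\|u\|$. Half of the quadratic term absorbs the two linear terms, at a cost $C+C\|\nabla\Lambda(z)\|^2/n$. For the other half, use $\|u\|\ge\operatorname{dist}(z,\mathcal A)$ and $|u_i|\ge d_O(z_i)$. By (F1), the geometric mean of the two restricted integrals is at most

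$$C\int_{\bar I^n}\exp\Big(\frac{\ell_1+\ell_2}2+\frac Cn\|\nabla\Lambda\|^2-cn\operatorname{dist}(z,\mathcal A)^2\Big)\prod_i\sqrt{\phi'(z_i)}\,e^{-cn\,d_O(z_i)^2}dz.$$

We now sum over all $G$. We have $e^{(\ell_1+\ell_2)/2}=e^{-X(z)}Q_z(G)$, where $Q_z$ has independent edges with probabilities $q_{ij}=A'(\theta_{1,ij}+h_{ij}/2)$. Differentiation gives

$$\frac{\partial\Lambda}{\partial z_i}=Y_i-M_i(z)+O\Big(\epsilon\sum_{j\ne i}|h_{ij}|\Big),\qquad Y_i=\sum_{j\ne i}(G_{ij}-q_{ij})\,\partial h_{ij}.$$

The error terms contribute at most $C\epsilon^2X(z)$ to $\|\nabla\Lambda\|^2/n$.

Split $Y_i$ into the sums over $j<i$ and $j>i$. Within each of these two families, the sums are independent and sub-Gaussian, with variance proxies at most $\sum_j(\partial h_{ij})^2\le C\epsilon^2n$. For small $\epsilon$, Cauchy–Schwarz therefore gives $\mathbb E_{Q_z}e^{C\|Y\|^2/n}\le e^{C'\|\partial h\|_z^2/n}$. □

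Since $\|h\|_{C^2}\le C\epsilon$, for all $x,z\in I^n$ we have

$$\|M(z)-M(x)\|\le C\epsilon n\|z-x\|,\qquad\big|\|f\|_z-\|f\|_x\big|\le C\epsilon\sqrt n\|z-x\|\quad\text{for }f\in\{\sqrt Vh,\ \partial h\}. \tag{2}$$

Hence any of $X$, $\|M\|^2$ and $\|\partial h\|^2$ in $\Phi(z)$ may be evaluated at the point of $\overline{\mathcal A}$ nearest to $z$, after changing constants. The distance term absorbs the resulting error $C\epsilon n\operatorname{dist}(z,\mathcal A)^2$.

### A.3 Theorem 2

Let $\phi$ solve (1), and put $\sigma=\sup_{I_1\cup I_2}|\phi'-1|$. By (F5),

$$\sigma\le C\sqrt\epsilon\,(R/n)^{1/4}+C\delta,\qquad n\delta\sigma\le C\sqrt\epsilon D+C. \tag{3}$$

The second bound follows from the first when $\delta\le n^{-1/2}$, and from $\sigma\le C\epsilon$ otherwise. We also use the identity

$$\int_O\sqrt{\phi'}=1-\frac\delta2-\frac12\int_O(\sqrt{\phi'}-1)^2. \tag{4}$$

**Step 1: upper bound on $U$.** Let $\pi$ be the law of $(x,\phi(x))$, where $x$ has density proportional to $\sqrt{\phi'}$ on $O$. Its entropy cost is $-n\log\int_O\sqrt{\phi'}$. If $\delta\ge n^{-1/2}$, then (4) gives $\mathcal J(\pi)\le(1+C\epsilon)D$.

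If $\delta\le\kappa/\sqrt n$ for a constant $\kappa\ge1$, put $\tau=8\kappa/\sqrt n$ and

$$\tilde\phi(x)=\phi(x)-\phi(0)\Big(1-\frac x\tau\Big)_+-(\phi(1)-1)\Big(1-\frac{1-x}\tau\Big)_+.$$

Since $|\phi(0)|+|\phi(1)-1|=(1+O(\epsilon))\delta$, this is a homeomorphism of $[0,1]$ with derivative in $[1/2,2]$. It differs from $\phi$ only on the union $\Sigma$ of two end intervals of length $\tau$. Put $\tilde h=\theta_2\circ\tilde\phi-\theta_1$. By (F5),

$$n^2\iint_{\Sigma\times[0,1]}\tilde h^2+n\int_\Sigma(\tilde\phi'-1)^2\le C_\kappa\big(\sqrt\epsilon S^{3/4}+\epsilon\sqrt R+B\big). \tag{5}$$

For $\delta<n^{-1/2}$, build $\pi$ from $\tilde\phi$ with $\kappa=1$. In both cases,

$$H\le U\le\mathcal J(\pi)\le(1+C\sqrt\epsilon)D+C\big(1+\min\{B,\sqrt n\}\big). \tag{6}$$

**Step 2: moments of the likelihood ratio.** Suppose $D\le\kappa\sqrt n/2$, so that $\delta\le\kappa/\sqrt n$. Let $p_1,p_2$ be the joint densities of $(Z,G)$ when the models are aligned by $\tilde\phi$. We claim that for each real $a$,

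$$\sum_G\int p_1^{1-a}p_2^a\le e^{C_{\kappa,a}(1+D)}. \tag{7}$$

The left side is at most $\mathbb E\big[\prod_i\tilde\phi'(z_i)^a\exp(C_a\|\tilde h\|_z^2)\big]$ for uniform $z$. Moreover,

$$\|\tilde h\|_z^2\le2\|h\|_z^2+Cn\delta^2\,\#\{i:z_i\in\Sigma\}.$$

Apply Hölder's inequality to the three resulting factors.

- Since $\int\tilde\phi'=1$, we have $\int(\tilde\phi')^{3a}\le1+C_{\kappa,a}(R+B)/n$.
- Since $n\delta^2\le\kappa^2$, the counting factor contributes $\exp(C_{\kappa,a}n^2\tau\delta^2)\le e^{C_{\kappa,a}B}$.
- By (F5), $n\|h\|_\infty^2\le C_\kappa$. So (F3) bounds the remaining factor by $e^{C_{\kappa,a}S}$.

This proves (7).

**Step 3: lower bound on $H$.** By (6) and the hypothesis, $t=1+H\le Cn^{3/5}$. Divide $[0,1]$ into $k=\lceil\sqrt n\,t^{-1/4}\rceil$ equal bins. Let $\mathcal A$ consist of the vectors with $(1\pm\epsilon)n/k$ coordinates in every bin. Its complement has measure at most $\exp(-c_\epsilon\sqrt n\,t^{1/4})$. Since $\sqrt n\,t^{1/4}\gg t$, the complement contributes $o(e^{-H})$ to $\sum\sqrt{P_1P_2}$.

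Let $\Omega$ be the average, over the $k^2$ cells, of the supremum of $|\nabla h|^2$ on the cell. By (F5) and the bound on second derivatives, $\Omega\le C(\epsilon\sqrt S/n+\epsilon^2/k^2)$. Therefore

$$n\Omega+n^2\Omega/k^2\le C\epsilon(S+t).$$

For $x\in\mathcal A$, compare sums with integrals cell by cell. The counts have relative error $O(\epsilon)$, and the mean squared oscillation of $h$ is $O(\Omega/k^2)$. The integrals corresponding to $M_i$ vanish by (1). We obtain

$$X(x)\ge\frac S{16}-C\sqrt\epsilon(S+t),\qquad\frac{\|M(x)\|^2}n\le C\Big(\epsilon^2S+\frac{n^2\Omega}{k^2}\Big),\qquad\frac{\|\partial h\|_x^2}n\le Cn\Omega.$$

Lemma 7 and (2) now give

$$e^{-H}\le C\zeta^n\exp\big(-S/16+C\sqrt\epsilon(S+t)\big),\qquad\zeta=\int_{\bar I}\sqrt{\phi'}\,e^{-cn\,d_O^2}.$$

The part of $\zeta$ outside $O$ is at most $\min\{(1+C\sigma)\delta/2,\ C/\sqrt n\}$. By (3) and (4),

$$-n\log\zeta\ge R/8+(n\delta/2-C\sqrt n)_+-C\sqrt\epsilon D-C.$$

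Since $n\delta\ge B$, for some constant $C_*\ge1$ we conclude that

$$H\ge(1-C\sqrt\epsilon)D-\min\{B/2,\;C_*\sqrt n\}-C. \tag{8}$$

Letting $\epsilon\to0$ in (6) and (8) proves the expansion. Also, (8) gives $H\ge cD-C$ if $B\le S+R$ or $B\ge4C_*\sqrt n$.

**Step 4: when the boundary term dominates.** Suppose $S+R\le B\le4C_*\sqrt n$. Use $\tilde\phi$ with $\kappa=8C_*$, so that (7) applies. We may assume that $B$ exceeds a large constant, and that $|\phi(0)|\ge\delta/3$, the other endpoint being analogous.

For a large constant $N$, put $\tau'=N\tau$ and consider the 1-Lipschitz function

$$\Psi(z)=\Big(\sum_i(\tau'-z_i)_+^2\Big)^{1/2}.$$

The means of $\Psi(Z)^2$ under the two models differ by

$$n\int_0^1(\tau'-x)_+^2(\tilde\phi'-1)\,dx=n\phi(0)\tau'^2\big(1+O(1/N)\big)+O(n\tau'^3\sigma).$$

By (3), $R\le B$ and $\delta\ge n^{-3/4}\sqrt B$, this has magnitude at least $n\delta\tau'^2/6$ once $B$ is large in terms of $N$. By Bernstein's inequality, $\Psi(Z)^2$ is within $n\delta\tau'^2/24$ of its mean, except with probability $2e^{-cn\delta^2/\tau'}\le2e^{-c_NB}$. Both means are $O(n\tau'^3)$. Hence the typical ranges of $\Psi(Z)$ under the two models are separated by a gap $3\gamma$, where $\gamma=c\delta\sqrt{n\tau'}$.

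For good $G$, let $\hat\Psi(G)$ be the mean of $\Psi$ under the density proportional to $e^{\ell_1}$ on $\mathcal B_G\cap[0,1]^n$. Put $\hat\Psi=0$ otherwise. By (F2) and Lemma 6, the event $|\Psi(Z)-\hat\Psi(G)|>\gamma$ has probability at most $3e^{-cNB}$ under model 1. By Cauchy–Schwarz and (7) with $a=2$, its probability under model 2 is at most $Ce^{(C-cN/2)B}$.

Fix $N$ large. Thresholding $\hat\Psi(G)$ then has errors at most $Ce^{-cB}$, so $H\ge cD-C$. This completes the proof that $1+H\asymp1+U\asymp1+D$.

**Step 5: the exponent $E$.** Suppose $D\to\infty$ and $B=o(D)$, and take $\pi$ from Step 1. Let $\varphi$ be the map, $\phi$ or $\tilde\phi$, used to build it. Then $\mathcal L_1-\mathcal L_2$ is $\sum_i\log\varphi'(x_i)$ plus an edge log-likelihood ratio.

Given the positions, an edge with logit difference $h$ contributes mean $O(|h|^3)$ and variance $O(h^2)$. The vertex sum has variance $O(D)$. Its mean is $o(D)$, by (5) and the expansion $\sqrt f\log f=f-1+O(|f-1|^3)$. Here the linear term is $O(n\delta)=O(B)$ for $\phi$, and zero for $\tilde\phi$. Thus $\mathbb E_Q|\mathcal L_1-\mathcal L_2|=o(D)$, and Lemma 1 gives $H\le E\le(1+o(1))D$. □

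Combining Lemma 3, Theorem 2, (5), (7) and data processing gives the following.

**Lemma 8 (Close laws).** *If $w_1,w_2\in\mathcal W$ and $H\le\kappa\sqrt n$, then for every $p>1$,*

$$\log\sum_GP_1^pP_2^{1-p}\le C_{\kappa,p}(1+H),$$

*and likewise with the indices exchanged. Moreover, $n^2\|w_1-w_2\circ\tilde\phi\|_2^2\le C_\kappa(1+H)$ for some increasing homeomorphism $\tilde\phi$ of $[0,1]$.*

### A.4 Theorem 1

Under the standing assumptions of Appendix A.2, we first prove

$$e^{-H}\le e^{-cn}+\exp\big(-(1-C\epsilon)U+C\sqrt n\log n\big). \tag{9}$$

In this range, the alignment must be allowed to depend on the positions.

**Step 1: a net of alignments.** By (F4), the alignments have a $1/n$-net of size $e^{C\sqrt n}$. For $\phi$ in the net, let $\mathcal A_\phi=\{x:\max_i|M_i(x)|\le C\}$. By Lemma 5 applied to empirical measures, these sets cover every $x\in[0,1]^n$ with near-uniform empirical measure. The remaining $x$ have measure at most $e^{-cn}$. So it suffices to bound each $\sum_G(P_1^{\mathcal A_\phi}P_2)^{1/2}$ by the right side of (9).

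Fix $\phi$ and put $\omega=\sup_{O^2}|\nabla h|$. Then $\|\partial h\|_z^2/n\le Cn\omega^2+C\sum_id_O(z_i)^2$. Apply Lemma 7, using (2) for $M$. Discard from $X$ all pairs with a point outside $O$. Each such point then integrates to at most $C/\sqrt n$. This gives the bound

$$e^{-cn}+Ce^{Cn\omega^2}\sum_j\binom nj\Big(\frac C{\sqrt n}\Big)^j\mathcal Z_{n-j},\qquad\mathcal Z_l=\int_{O^l}e^{-(1-C\epsilon)X(z)}\prod_{i\le l}\sqrt{\phi'(z_i)}\,dz.$$

By (4), $\mathcal Z_l$ is non-increasing and at most $1$. The terms with $j>\epsilon n$ sum to at most $e^{-2n}$. Set $l=\lceil(1-\epsilon)n\rceil$ and $\mathcal Y=-\log\mathcal Z_l$. The bound becomes

$$e^{-cn}+\exp\big(-\mathcal Y+Cn\omega^2+C\sqrt n\big). \tag{10}$$

**Step 2: the gradient is negligible.** We claim that

$$n\omega^2\le\sqrt n+C\epsilon^2\mathcal Y. \tag{11}$$

Assume $n\omega^4\ge1$, since otherwise there is nothing to prove. As $\nabla h$ is $C\epsilon$-Lipschitz, some partial derivative has constant sign and magnitude at least $\omega/4$ on a square in $O^2$ of side $c\omega/\epsilon$. On half of this square, $|h|\ge c\omega^2/\epsilon$, and so $nh^2\ge1$. Apply (F3) with density proportional to $\sqrt{\phi'}$ on $O$. It gives $\mathcal Z_l\le(1-c\omega^2/\epsilon^2)^{\lfloor l/2\rfloor}$, which proves (11).

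**Step 3: method of types.** Divide $O$ into $k=\lceil\sqrt n\rceil$ equal bins, and let $a_j$ be the integral of $\sqrt{\phi'}$ over bin $j$. The vectors in $O^l$ with bin frequencies $(f_j)$ have total weight at most $\exp(-l\sum_jf_j\log(f_j/a_j))$.

Let $\pi$ be the law of $(x,\phi(x))$, where $x$ has density $f_j\sqrt{\phi'}/a_j$ on bin $j$. Then

$$\tfrac12\mathrm{KL}(\pi_1)+\tfrac12\mathrm{KL}(\pi_2)=\sum_jf_j\log(f_j/a_j).$$

The oscillation of $h$ on a cell is $O(\omega/k)$. A bin with $N$ points contains $N(N-1)\ge(1-\epsilon)N^2-1/\epsilon$ ordered pairs. Hence each of these vectors satisfies

$$X(z)\ge(1-C\epsilon)\binom n2\iint\beta\,d\pi\,d\pi-Cn\omega^2/\epsilon-C\sqrt n.$$

There are at most $(n+1)^k$ frequency vectors. So

$$\mathcal Y\ge(1-C\epsilon)U-Cn\omega^2/\epsilon-C\sqrt n\log n.$$

Together with (10) and (11), this proves (9).

**Proof of Theorem 1.** Lemma 1 gives $H\le U$. For the lower bound in (a), Lemma 3 handles distant graphons. For nearby graphons, use Appendix A.3 if $H\le n^{3/5}$, and (9) otherwise. If $\sqrt n\ll U\ll n$, then Lemma 3 lets us take $\epsilon$ arbitrarily small, and the same two cases give $H\sim U$.

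Now let $U\gg n\log n$. The marginals of $\pi^{xy}$ in Lemma 2 have relative entropy at most $\log k$. So $X(x,y)\ge(1-o(1))U$ for all $x,y$. Summing over the $k^{2n}$ pairs gives $H\ge(1-o(1))U$.

Part (c) follows from (a) and Lemma 8 with $p=2$. □

### A.5 Theorem 3

Constants here depend on the fixed graphons. We use the grid of Lemma 2.

**Case (i).** Partition $[0,1]^2$ into finitely many small squares. If $(x,y)$ and $(x',y')$ lie in the same square, then $|w_1(x,x')-w_2(y,y')|\ge c$. This event has $\pi\otimes\pi$ probability at least $c$ for every $\pi$. So $U\asymp n^2$. The argument above for $U\gg n\log n$ used only Lemma 2, and gives $H\sim U$.

**Case (ii).** Let $u(\gamma)$ be the minimum of $\frac12\mathrm{KL}(\pi_1)+\frac12\mathrm{KL}(\pi_2)$ subject to $\iint\beta\,d\pi\,d\pi\le\gamma$. Weak compactness and lower semicontinuity show that the minimum is attained and that $u(\gamma)\to u(0)$ as $\gamma\to0$. Matching diagonal values on $J$ shows $u(0)<\infty$. Since the graphons are not weakly isomorphic, $u(0)>0$. Clearly $U\le nu(0)$.

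Group the grid vectors by their bin frequencies, giving $e^{o(n)}$ pairs of groups. By Lemma 2, pairs of groups in which always $X(x,y)\ge\gamma n^2$ contribute at most $e^{-c\gamma n^2}$ to $e^{-H}$. In any other pair, the frequencies are the marginals of some $\pi^{xy}$ with $\iint\beta\le3\gamma$. Such a pair contributes at most the geometric mean of the two group probabilities, which is at most $e^{-nu(3\gamma)}$. Letting $\gamma\to0$ gives $H\sim U\sim nu(0)$.

**Case (iii).** Analyticity and compactness show that $r$ is finite. Symmetry and $F_s(p,p)=p$ give $\nabla F_s=(\frac12,\frac12)$ on the diagonal, so $r\ge2$.

Take an interval in $J$ of length $n^{-1/(2r)}$ containing a point of order $r$. Draw $p$ uniformly from it, and let $\pi$ be the law of its two preimages under the diagonal maps. Then $\beta\le C/n$, and both marginal densities are of order $n^{1/(2r)}$ on their supports. Thus $\mathbb E_Q|\mathcal L_1-\mathcal L_2|\le Cn$. By Lemma 1, both $U$ and $E$ are at most $\frac n{2r}\log n+Cn$.

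For the converse, the pairs with $X(x,y)>3n\log n$ contribute at most $e^{-n\log n}$ in Lemma 2. Every other pair contributes at most $k^{-n}$. It suffices to show that there are at most $k^nn^{-n/(2r)+o(n)}$ other pairs.

Fix such a pair. Put $p_i=w_1(x_i,x_i)$, $q_i=w_2(y_i,y_i)$ and $e_n=\log n/\sqrt n$. Call $\{i,j\}$ *bad* if $|F_1(p_i,p_j)-F_2(q_i,q_j)|>e_n$. There are $O(n^2/\log n)$ bad pairs. Partition $J_1\times J_2$ by a grid of squares of side $\eta$.

*Claim.* For small $\eta$ and large $\kappa$, any $2r+3$ indices with no bad pair, and with $(p_i,q_i)$ in one square, include two with $|p_i-p_j|\le\kappa e_n^{1/r}$.

We use divided differences, as in the sublevel set estimates of Carbery et al. (1999). Number the indices $0,\dots,2r+2$ and suppose the claim fails. Since no pair is bad, $|p_0-q_0|\le C\eta$. Define $\chi$ near $p_0$ by

$$F_2(q_0,\chi(p))=F_1(p_0,p).$$

This is possible, with uniformly bounded derivatives up to order $r+1$, because $\partial_2F_2=\frac12$ on the diagonal. For $j\ge1$, we have $q_j=\chi(p_j)+O(e_n)$. So $f=F_1-F_2\circ\chi$ is $O(e_n)$ on the grid $\{p_1,\dots,p_{r+1}\}\times\{p_{r+2},\dots,p_{2r+2}\}$.

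Its divided differences of total order at most $r$ are therefore $O(\kappa^{-r})$. By the mean value theorem, all derivatives of $f$ of order at most $r$ at $(p_0,p_0)$ are $O(\kappa^{-r}+\eta)$. Since $f(p,p)=p-\chi(p)$, the same holds for $\chi-\mathrm{id}$, and hence for $F_1-F_2$. But $p_0$ is within $O(\eta)$ of $J$, where the largest such derivative is bounded away from zero. This contradiction proves the claim.

Call $i,j$ *close* if their points share a square, the pair is not bad, and $|p_i-p_j|\le\kappa e_n^{1/r}$. Let $N$ be $2r+3$ times the number of squares, and fix $\gamma>0$. In any set of at least $\gamma n$ indices, a random $N$-subset has no bad pair with probability $1-o(1)$, and then it contains a close pair. So some index of the set is close to at least $c\gamma n$ others in it.

Remove this index and its partners, and repeat. We obtain $O_\gamma(1)$ centres such that all but $\gamma n$ of the other indices are close to a centre.

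Given a centre $i$ and a partner $j$, there are at most $Cke_n^{1/r}$ choices for $x_j$. The value $q_j$ is then determined within $Ce_n$, leaving at most $Cke_n$ choices for $y_j$. The number of pairs $(x,y)$ is therefore at most

$$C_\gamma^n\,k^{2\gamma n+O_\gamma(1)}\big(k\,n^{-1/(2r)}\log^3n\big)^n.$$

Letting $\gamma\to0$ completes the proof. □

### A.6 Graph clustering and two-sample testing

We use two elementary bounds:

$$\mathbb E_w\sqrt{P_v/P_w}=e^{-H(w,v)},\qquad\mathbb E_w[P_w/P_v]\le e^{Cn^2\|w-v\|_\infty^2}. \tag{12}$$

The second follows by revealing the positions.

**Proof of Theorem 4.** Constants may depend on $K$.

*Lower bound.* Let $z,z'$ be conditionally independent draws from the posterior of the label vector, with the graphons known. By the triangle inequality, any procedure has risk at least half the expected loss between $z$ and $z'$.

The pairs $(z_i,z_i')$ are i.i.d., with $\mathbb P(z_i\ne z_i')\ge e^{-E_*}/K$ and $\mathbb P(z_i=z_i'=k)\ge K^{-2}$. Consider the event that each $k$ has at least $m/(2K^2)$ indices $j$ with $z_j=z_j'=k$. Its probability tends to one, even conditionally on $z_i\ne z_i'$. On this event, every non-identity relabelling has loss at least $1/(2K^2)$. So the loss is at least $\#\{i:z_i\ne z_i'\}/(2K^2m)$, and taking expectations gives the bound.

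*Upper bound.* By (F4), $\log|\mathcal N|\le Cn^{2/3}\le Cm$. Condition on the true labels $z_i$ in one half. By (12), Markov's inequality and a union bound, the following hold with probability at least $1-2e^{-m}$.

- The net points nearest to the true graphons have likelihood at least $e^{-Cm}$ times the true likelihood.
- Every choice of centres and assignments $(a_i)$ satisfies
$$\prod_i\sqrt{P_{v_{a_i}}(G_i)/P_{w_{z_i}}(G_i)}\le\exp\Big(Cm-\sum_iH(w_{z_i},v_{a_i})\Big).$$

The maximiser therefore has $\sum_iH(w_{z_i},v_{a_i})\le Cm$. Except with probability $e^{-cm}$, every label occurs at least $m/(4K)$ times in the half. Then each $w_k$ has a fitted centre $\hat v_k$ with $H(w_k,\hat v_k)\le C$.

By Lemma 8 and Hölder's inequality, every event $\mathcal E$ and every $p>1$ satisfy

$$P_{w_k}(\mathcal E)\le C_pP_{\hat v_k}(\mathcal E)^{1-1/p},\qquad P_{\hat v_k}(\mathcal E)\le C_pP_{w_k}(\mathcal E)^{1-1/p}. \tag{13}$$

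By Theorem 1, $E_*\to\infty$. Applying (13) to the optimal test between $w_k$ and $w_l$ gives $E(\hat v_k,\hat v_l)\ge(1-o(1))E_*$ for $k\ne l$. In particular, the $\hat v_k$ are distinct and exhaust the fitted centres.

The same argument applies to centres from different halves, while (13) keeps $E$ bounded for two centres of the same $w_k$. By Theorem 1, the matching step is therefore correct. Finally, a graph from $w_k$ in the other half is misassigned with probability at most

$$\sum_{l\ne k}P_{w_k}\big(P_{\hat v_l}\ge P_{\hat v_k}\big)\le C_p\sum_{l\ne k}e^{-(1-1/p)E(\hat v_k,\hat v_l)}.$$

Since $p$ is arbitrary, the result follows. □

**Proof of Theorem 5.** By (F4), the net has log-cardinality $O(\Gamma)$. Its squared radius times $n^2$ equals $\Gamma$. The argument above, applied to one graph, gives $H(w_s,\hat v_s)\le C\Gamma$ with probability at least $1-2e^{-\Gamma}$ for each $s$.

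Note that $\Gamma\le\sqrt n$. If $H(w,w')$ and $H(w',w'')$ are at most $\kappa\Gamma$, then Jensen's inequality and Lemma 8 give

$$H(w,w'')\le\tfrac12\mathrm{KL}(P_{w'}\|P_w)+\tfrac12\mathrm{KL}(P_{w'}\|P_{w''})\le C_\kappa\Gamma. \tag{14}$$

Work on the event that both estimates are accurate. Under the null, (14) and Theorem 1 give $U(\hat v_1,\hat v_2)\le C_1\Gamma$ for a suitable $C_1$, so the test accepts. Conversely, if the test accepts, two applications of (14) and Theorem 1 give $U(w_1,w_2)<C_2\Gamma$ for a suitable $C_2$. By the last part of Lemma 8, this implies $\inf_\psi\|w_1-w_2\circ\psi\|_2<C_3\sqrt\Gamma/n=C_3n^{-\alpha/(\alpha+1)}$ for a suitable $C_3$. □
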